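# THE EXACT COMPETITIVE RATIO OF THE INTERVAL PARKING PERMIT PROBLEM WITH A GIVEN NUMBER OF RANDOM BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best competitive ratio achievable with $b$ random bits for the parking permit problem with $K$ nested permit types, for every $K$ and $b$, in the worst case over prices and durations. For three types, exactly three bits are needed to beat $\frac{e+1}{e-1}$, and exactly eight to beat 2. As $K\to\infty$, the optimal ratio is $(1+o(1))\big(\sqrt{K/2^b}+\sqrt{\ln K}\big)^2$, uniformly in $b$. This asymptotic formula also holds when permits may start on any day.

## 1 INTRODUCTION

An online algorithm has to pay for its decisions before it knows whether they were needed. Two resources are commonly used to reduce the resulting loss: predictions and randomness. The second is usually treated as unlimited. A typical primal-dual algorithm maintains a fractional solution and rounds it with a random real number.

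Anonymous (n.d.) applies both resources to the parking permit problem with day, week and year permits. That paper gives a randomized algorithm whose bound decreases to $\frac{e+1}{e-1}\approx2.164$ as the prices grow, together with a learning-augmented version. It gives no lower bound. One may therefore ask how far the ratio can be reduced, and how much of the random number is needed.

The difficulty is that an algorithm with few random bits can change a purchase probability only in large steps. It must save up for each step, and all permit types compete for the same savings. Moreover, buying a long permit disturbs the saving plans of all the shorter ones.

We answer both questions for any number $K$ of permit types. Put $T_0(j)=0$, and let $T_k(j)$ be the solution greater than $T_{k-1}(j)$ of

$$\sum_{l=1}^{j}\frac{1}{T_k(j)-T_{k-1}(l)}=1. \tag{1}$$

In the interval model, which is the model of Anonymous (n.d.), the optimal worst-case ratio with $m$ equally likely random outcomes is exactly $T_K(m)/m$ (Theorems 1 and 2). For $K=3$, three bits improve on the randomized bound of that paper. Eight bits, without any predictions, improve on its consistency and robustness bounds as well (Corollary 1 and Remark 2). For large $K$ we obtain the asymptotic formula of the abstract, with or without the interval restriction (Theorem 4).

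### 1.1 PROBLEM DEFINITION

There are $K$ permit types. Type $k$ has price $C_k>0$ and lasts $D_k$ days. The algorithm knows these values, and learns each morning whether the day is rainy. Every rainy day must be covered by a valid permit, and the goal is to minimize the total price paid. We consider two models.

- In the **interval model**, $D_1=1$ and $D_k$ divides $D_{k+1}$. Time is partitioned into consecutive *$k$-blocks* of $D_k$ days. A permit of type $k$ expires at the end of the $k$-block in which it is bought.
- In the **sliding model**, the durations are arbitrary. A permit of type $k$ is valid for $D_k$ days, starting on the day of purchase.

An algorithm is $R$-competitive if its expected cost is at most $R\cdot OPT$ on every schedule, where $OPT$ is the offline optimum. The schedule is fixed independently of the random choices.

### 1.2 RANDOMNESS MODEL

An *$m$-seed algorithm* draws a uniform seed from $\{1,\dots,m\}$ and is otherwise deterministic. Algorithms that use at most $b$ fair bits over the whole run are exactly the $2^b$-seed algorithms.

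We view an $m$-seed algorithm as a *team* of $m$ deterministic online algorithms, called *members*. Each member must cover every rainy day with its own permits. The expected cost is the team's total cost divided by $m$. The members can be coordinated, since each can simulate the others.

Let $R(K,m)$ be the infimum of the ratios that $m$-seed algorithms can guarantee for all prices and durations in the interval model. Define $R^{\rm sl}(K,m)$ in the same way for the sliding model.

### 1.3 RELATED WORK

The case $K=2$ contains the ski rental problem. Its optimal ratio is 2 for deterministic algorithms and $\frac e{e-1}$ for randomized ones (Karlin et al., 1988; 1994). Meyerson (2005) introduced the parking permit problem and showed that the corresponding ratios are $\Theta(K)$ and $\Theta(\log K)$. Kharchenko & Kononov (2024) proved the deterministic lower bound 3 for three types.

The closest work is Coester & Turoczy (2026). They show that the deterministic ratio is exactly $K$. For unlimited randomness they prove the lower bound $S_K=\ln K+\ln\ln K+o(1)$, where

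$$S_1=1,\qquad S_k=\frac{S_{k-1}}{1-e^{-S_{k-1}}},$$

and the upper bound $S_K+2+o(1)$ in the sliding model. Our adversary follows their recursive construction, including its stopping test and its spacing of blocks. Our Algorithm 3 is an integer counterpart of their fractional algorithm. Both of our online algorithms use the primal-dual method (Buchbinder & Naor, 2009).

Algorithms with boundedly many random bits were named *barely random* by Reingold et al. (1994). They have been studied for paging by Komm & Královič (2011), and for metrical task systems by Cosson & Massoulié (2024), from whom we take the team viewpoint. Exact trade-offs have recently been obtained for search on a line (arXiv:2612.17040) and for paging (arXiv:2612.40597).

As Cosson and Massoulié observe for task systems, every member of an $R$-competitive team is $mR$-competitive. Earlier results thus give $R(K,m)\ge\max\{K/m,S_K\}$. For $m\sim K/\ln K$, the true value turns out to be asymptotically four times this bound.

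## 2 A PRIMAL-DUAL ALGORITHM WITH $m$ SEEDS

In the interval model we identify a permit with its block. The dual of the covering linear program has a variable $\xi_t\ge0$ for each rainy day $t$:

$$\sum_t\xi_t\to\max,\qquad \sum_{t\in v}\xi_t\le C_k\quad\text{for every permit } v \text{ of type } k. \tag{2}$$

Summing the constraints over the permits of an optimal solution shows that every feasible $\xi$ satisfies $\sum_t\xi_t\le OPT$.

We first check that (1) defines $T_k$. Suppose that $T_{k-1}$ is nondecreasing. The left side of (1) then decreases from $\infty$ to 0 as $T_k(j)$ runs over $(T_{k-1}(j),\infty)$, so the root is unique. Passing from $j$ to $j+1$ adds a positive term, so $T_k$ is strictly increasing. In particular, $T_1(j)=j$ and $T_k(1)=k$. We need one more property, which is proved in Section 3.

**Lemma 1.** *For every $k\ge0$, the sequence $T_k(1),T_k(2),\dots$ is concave.*

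Algorithm 1 keeps a savings account for each block. When $j$ members have no permit of type above $k$, the types $1,\dots,k$ together receive a budget of $T_k(j)$ per unit of dual growth.

**Algorithm 1** The savings algorithm for the interval model

All accounts and dual variables start at zero. On a rainy day $t$, let $v_1\subseteq\dots\subseteq v_K$ be the blocks containing $t$. Let $j_k$ denote the current number of members holding none of $v_{k+1},\dots,v_K$. Thus $j_K=m$, and $j_0$ members are uncovered. While $j_0>0$, repeat:

1. If the account of some $v_k$ contains $C_k$, empty it and buy $v_k$ for one uncovered member.
2. Otherwise raise $\xi_t$ at rate 1, and the account of each $v_k$ at rate $T_k(j_k)-T_{k-1}(j_{k-1})$, until some account reaches the price of its permit.

**Theorem 1.** *In the interval model, Algorithm 1 is $T_K(m)/m$-competitive for all prices and durations.*

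*Proof.* All rates are positive, so the loop ends with every member covered. The rates telescope to $T_K(m)$, so the team pays at most $T_K(m)\sum_t\xi_t$. It remains to verify (2).

Fix a $k$-block $v$, and write $T=T_k$ and $U=T_{k-1}$. For $0\le\mu\le j$ define

$$E_j(\mu)=\int_0^\mu\frac{dx}{T(j)-U(j-\lfloor x\rfloor)}.$$

By (1), $E_j(j)=1$. We claim that for $j\ge2$,

$$E_j(\mu)\le E_{j-1}(\mu)\qquad(0\le\mu\le j-1). \tag{3}$$

For $h=0,\dots,j-2$, the slope of $E_{j-1}-E_j$ on $(h,h+1)$ has the sign of

$$[T(j)-T(j-1)]-[U(j-h)-U(j-h-1)].$$

By Lemma 1 this expression is nonincreasing in $h$. Hence $E_{j-1}-E_j$ attains its minimum at an endpoint. Its values there are $0$ and $1-E_j(j-1)>0$, which proves (3).

Now follow the algorithm through the block $v$. Let $\lambda C_k$ be the current value of $\sum_{t\in v}\xi_t$, and let $\mu C_k$ be the total deposited in the account of $v$ so far.

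A member buys only when uncovered, so it never holds two valid permits. Therefore $j_k-j_{k-1}$ is the number of copies of $v$ bought so far, which during step 2 is $\lfloor\mu\rfloor$. During step 2 we also have $j_{k-1}\ge j_0\ge1$. It follows that $\mu\le j_k$ and

$$\frac{d\mu}{d\lambda}=T(j_k)-U(j_k-\lfloor\mu\rfloor).$$

Thus $\lambda-E_{j_k}(\mu)$ starts at zero and stays constant during each execution of step 2.

Permits of higher types do not expire inside $v$, so $j_k$ can only decrease from one execution to the next. By (3), such a decrease cannot increase $\lambda-E_{j_k}(\mu)$. At the end of every execution we therefore have $\lambda\le E_{j_k}(\mu)\le1$, which is (2). □

## 3 CONCAVITY OF THE BUDGETS

We compare the sums in (1) with sums over arithmetic progressions, which can be expressed through the digamma function $\psi$. Recall that $\psi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, that $\psi(x+1)=\psi(x)+1/x$, and that for $\nu\ge 0$

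$$\psi(x+\nu)-\psi(x)=\sum_{h\ge0}\Big(\frac1{x+h}-\frac1{x+h+\nu}\Big),\qquad \psi'(x)=\int_0^\infty \omega(t)e^{-xt}\,dt,$$

where $\omega(t)=t/(1-e^{-t})$.

**Lemma 2.** *For $c>0$, the function $\varphi(x)=\psi^{-1}(\psi(x)+c)$ is increasing and convex on $(0,\infty)$.*

*Proof.* We use the inequality $2(\psi'')^2\ge\psi'\psi'''$ of Alzer & Wells (1998), and include its proof for completeness. The integral formula gives

$$2(\psi'')^2-\psi'\psi'''=\int_0^\infty\!\!\int_0^\infty\Big(2st-\frac{s^2+t^2}2\Big)\omega(s)\omega(t)e^{-x(s+t)}\,ds\,dt.$$

Substitute $s=u(1+z)$ and $t=u(1-z)$, with Jacobian $2u$. The bracket becomes $u^2(1-3z^2)$, which decreases in $|z|$ and has integral zero over $[-1,1]$. Since

$$(\ln\omega)''(t)=\frac1{4\sinh^2(t/2)}-\frac1{t^2}<0,$$

the product $\omega(s)\omega(t)$ also decreases in $|z|$. The integral over $z$ is therefore nonnegative for every $u$, and the inequality follows.

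The inequality says that $\eta=1/\psi'$ is convex. We have $\varphi'(x)=\eta(\varphi(x))/\eta(x)>0$ and $\varphi(x)>x$. Hence

$$(\ln\varphi')'(x)=\frac{\eta'(\varphi(x))-\eta'(x)}{\eta(x)}\ge0. \qquad □$$

*Proof of Lemma 1.* The claim is clear for $k\le1$. Let $k\ge2$, and suppose that the strictly increasing sequence $U=T_{k-1}$ is concave. Write $T=T_k$, fix $j\ge2$, and put $\Delta=T(j)-T(j-1)>0$. We must show that $T(j+1)\le T(j)+\Delta$.

Set

$$w_h=\frac{T(j)-U(j-h)}{\Delta}\quad(-1\le h\le j-1),\qquad g=w_1-w_0>0.$$

Then $w_0>0$, and $w_1>1$ because $T(j-1)>U(j-1)$. Concavity of $U$ gives $w_h\ge w_0+gh$ for all these $h$. For $w>1$ let

$$p(w)=\frac1{w-1}-\frac1w,\qquad q(w)=\frac1w-\frac1{w+1}.$$

Equation (1) for $j$ and for $j-1$ reads $\sum_{h=0}^{j-1}\frac1{w_h}=\Delta=\sum_{h=1}^{j-1}\frac1{w_h-1}$. Hence

$$\sum_{h=1}^{j-1}p(w_h)=\frac1{w_0}. \tag{4}$$

It suffices to prove that

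$$g<1\qquad\text{and}\qquad\sum_{h=1}^{j-1}q(w_h)\ge\frac1{w_0-g+1}+\frac1{w_0+1}-\frac1{w_0}. \tag{5}$$

Indeed, (5) implies $w_{-1}+1>0$ and $\sum_{h=-1}^{j-1}\frac1{w_h+1}\le\Delta$. This says that $T(j)+\Delta>U(j+1)$ and $\sum_{l=1}^{j+1}\frac1{T(j)+\Delta-U(l)}\le1$, so $T(j+1)\le T(j)+\Delta$.

**1. Reduction to an arithmetic progression.** For $f\in\{p,q\}$ and real $\nu\ge0$, let

$$F_f(\nu)=\sum_{h\ge1}\big[f(w_0+gh)-f(w_0+g(h+\nu))\big].$$

This function is continuous in $\nu$, and equals $\sum_{h=1}^{\nu}f(w_0+gh)$ for integer $\nu$. Since $p$ decreases, (4) gives $F_p(j-1)\ge1/w_0$. So we can fix $\nu\in(0,j-1]$ with $F_p(\nu)=1/w_0$. We claim that

$$\sum_{h=1}^{j-1}q(w_h)\ge F_q(\nu). \tag{6}$$

For $x\ge w_1$, put $s=(x-w_0)/g$, and let $n(x)$ count the indices $1\le h\le j-1$ with $w_h\le x$. Then $n(x)\le\lfloor s\rfloor$. Writing each value $f(w)$ as $\int_w^\infty|f'|$, we get

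$$\sum_{h=1}^{j-1}f(w_h)-F_f(\nu)=\int_{w_1}^\infty Z(x)|f'(x)|\,dx,\qquad Z(x)=n(x)+\max\{0,\lfloor s-\nu\rfloor\}-\lfloor s\rfloor.$$

The bounded function $Z$ is nonpositive where $n(x)<\nu$, and nonnegative where $n(x)\ge\nu$. These are the regions $x<x^*$ and $x\ge x^*$, where $x^*=w_{\lceil\nu\rceil}$. The ratio

$$\rho(x)=\frac{|q'(x)|}{|p'(x)|}=\frac{(2x+1)(x-1)^2}{(2x-1)(x+1)^2}$$

increases for $x>1$, because its logarithmic derivative is $\frac4{x^2-1}-\frac4{4x^2-1}>0$. By the choice of $\nu$ we have $\int Z|p'|=0$. Therefore

$$\int Z|q'|=\int Z\cdot(\rho-\rho(x^*))\,|p'|\ge0,$$

which proves (6).

**2. The arithmetic progression.** Put $y=w_0/g$, $\delta=1/g$ and $G(x)=\psi(x+\nu+1)-\psi(x+1)$. Note that $y+1-\delta=(w_1-1)/g>0$. The series for $\psi$ gives

$$gF_p(\nu)=G(y-\delta)-G(y),\qquad gF_q(\nu)=G(y)-G(y+\delta).$$

The equation $F_p(\nu)=1/w_0$ becomes $G(y-\delta)=G(y)+1/y$. Call this positive number $c$, and take $\varphi$ from Lemma 2. The two expressions for $c$ say that

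$$\varphi(y+1-\delta)=y+\nu+1-\delta,\qquad\varphi(y)=y+\nu+1.$$

Since $\varphi$ increases, we get $\delta>1$, that is, $g<1$. Since $\varphi$ is convex, we get $\varphi(y-1+\delta)\ge y+\nu+1+\delta$. Applying $\psi$ yields

$$G(y)+\frac1y=c\ge G(y+\delta)+\frac1{y+\delta-1}+\frac1{y+\delta}.$$

After division by $g$, this says that $F_q(\nu)$ is at least the right side of the second inequality in (5). Together with (6), this proves (5). □

## 4 A MATCHING LOWER BOUND

Fix $K$, $m$ and an integer $Q\ge2$. Put

$$C_k=Q^{k-1},\qquad N=\lceil T_K(m)C_K\rceil,\qquad D_k=(2N)^{k-1},\qquad\theta=\Big(1+\frac{mT_K(m)}Q\Big)^{-1}.$$

Consider any team. We may assume that a member buys exactly one permit on each rainy day on which it is uncovered, and buys nothing otherwise. To enforce this, simulate the original member, and on each uncovered rainy day buy a type with which it covers that day. The copy expires no earlier than the original, so no permit is copied twice.

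Rain will fall only in the odd-numbered sub-blocks of each block. In either model, a type $k$ permit bought on a rainy day then covers exactly the remaining rainy days of the same $k$-block. So one argument serves for both models.

For a $k$-block $v$, let $X(v)$ be the amount the team has paid so far during $v$ for permits of types at most $k$. For a day, let $\operatorname{opt}(v)$ be 1 if it has been declared rainy, and 0 otherwise. For $k\ge2$, let $\operatorname{opt}(v)=\min\{C_k,\sum_u\operatorname{opt}(u)\}$, where $u$ runs over the $(k-1)$-blocks of $v$. The rainy days of $v$ can be covered offline at cost $\operatorname{opt}(v)$.

**Algorithm 2** The adversary's procedure Rain($v$) for a $k$-block $v$

1. Let $j$ be the number of members with no valid permit at the start of $v$.
2. If $k=1$, declare $v$ rainy and return.
3. For rounds $s=1,\dots,N$:
   - call Rain on sub-block number $2s-1$ of $v$;
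   - return if a permit of type above $k$ has been bought during $v$, or if $X(v)\ge\theta^kT_k(j)\operatorname{opt}(v)$.

All other days are dry. The procedure simulates all $m$ members, so the schedule does not depend on the seed.

**Theorem 2.** *In both models, for the prices and durations above, every $m$-seed algorithm has competitive ratio at least $\theta^KT_K(m)/m$. Consequently, for all $K,m\ge1$,*

$$R(K,m)=\frac{T_K(m)}m\le R^{\rm sl}(K,m).$$

*Proof.* We prove the following by induction on $k$. If Rain($v$) starts with $j\ge1$, then either a permit of type above $k$ is bought during the call, or the call ends with

$$X(v)\ge\theta^kT_k(j)\operatorname{opt}(v). \tag{7}$$

For $k=1$, each of the $j$ members buys a permit. If all of these have type 1, then $X(v)=j=T_1(j)$.

Let $k\ge2$, and write $T=T_k(j)$ and $U=T_{k-1}$. Let $i_s$ be the number of type $k$ permits bought in the first $s$ rounds. If round $s$ takes place, it starts with $j-i_{s-1}$ uncovered members. We claim that the test in step 3 cannot fail in the first round with $i_s=j$.

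Suppose that it does, and measure costs in units of $C_k$. Let $x_l(r)$ be the sum of $\operatorname{opt}(u)$ over those of the first $r$ rounds that started with exactly $l$ uncovered members, where $u$ is the sub-block of the round.

Type $k$ permits are bought in at most $m$ rounds, and each such round has $\operatorname{opt}(u)\le1/Q$. The induction hypothesis gives (7) for all other rounds. Hence, after round $r\le s$,

$$X(v)\ge\theta^{k-1}\Big(i_r+\sum_lU(l)x_l(r)\Big)-\frac{mT_K(m)}Q.$$

If $i_r\ge1$, then $X(v)\ge1$, and so $X(v)+mT_K(m)/Q\le X(v)/\theta$. As the test failed in round $r$, we obtain

$$i_r+\sum_lU(l)x_l(r)<T\min\Big\{1,\sum_lx_l(r)\Big\}\qquad\text{whenever } i_r\ge1. \tag{8}$$

Write $x_l=x_l(s)$ and $z_l=T-U(l)>0$. For $1\le i\le j$, let $r$ be the first round with $i_r\ge i$. The rounds up to $r$ are exactly those that started with more than $j-i$ uncovered members. So (8) gives

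$$\sum_{l=j-i+1}^{j}(z_lx_l-1)>0\qquad(1\le i\le j).$$

The weights $U(l)/z_l$ are nonnegative and nondecreasing in $l$. Summation by parts therefore gives $\sum_{l=1}^j\frac{U(l)}{z_l}(z_lx_l-1)\ge0$. By (1),

$$\sum_{l=1}^jU(l)x_l\ge\sum_{l=1}^j\frac{U(l)}{z_l}=\sum_{l=1}^j\Big(\frac T{z_l}-1\Big)=T-j.$$

This contradicts (8) for $r=s$, and the claim is proved.

Thus every round starts with an uncovered member, and its first day is rainy. Return to the original cost units. Unless a type above $k$ is bought, each round adds at least 1 to $X(v)$. Since $N\ge TC_k$, the test succeeds by round $N$. This completes the induction.

Now call Rain on the first $K$-block, where $j=m$. There is no type above $K$, so (7) holds and gives the stated bound. Finally let $Q\to\infty$ and apply Theorem 1. □

**Remark 1.** Repeating the procedure in odd-numbered $K$-blocks shows that an additive constant in the definition of competitiveness would not help. Fixing the prediction shows that $T_K(m)/m$ also bounds from below the worst-case robustness of every learning-augmented $m$-seed algorithm.

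## 5 THREE PERMIT TYPES

We first compare $T_k$ with the constants $S_k$ of Section 1.3.

**Lemma 3.** *For all $k,m\ge1$,*

$$mS_k\le T_k(m)\le mS_k+\tfrac12\sum_{i=1}^{k-1}S_i,\qquad T_k(m+1)-T_k(m)\ge S_k.$$

*Proof.* The first two inequalities hold for $k=1$. Suppose that $sl\le T_{k-1}(l)\le sl+c$ for all $l$, where $s=S_{k-1}$. The function $J(\tau)=\int_0^m\frac{dx}{\tau-sx}$ decreases for $\tau>sm$, and $J(mS_k)=1$. By (1),

$$1\ge\sum_{l=1}^m\frac1{T_k(m)-sl}\ge J(T_k(m)),$$

so $T_k(m)\ge mS_k$. For $\tau=mS_k+c+s/2$, convexity of the integrand gives

$$\sum_{l=1}^m\frac1{\tau-T_{k-1}(l)}\le\sum_{l=1}^m\frac1{mS_k-s(l-\frac12)}\le J(mS_k)=1,$$

so $T_k(m)\le\tau$. This completes the induction.

By Lemma 1 the increments of $T_k$ are nonincreasing. Their limit is $\lim_m T_k(m)/m=S_k$, which gives the last inequality. □

In particular, Algorithm 1 approaches the lower bound $S_K$ of Coester & Turoczy (2026) as $m\to\infty$. For three types this limit is $S_3=1.99133\ldots$

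**Corollary 1.** *In the interval model with three types, the least number of random bits that guarantees a ratio below $\frac{e+1}{e-1}$ for all prices and durations is three. The least number that guarantees a ratio below 2 is eight.*

*Proof.* Lemma 3 gives $R(3,m)\le1.9914+1.291/m$. Hence $R(3,8)<2.153<\frac{e+1}{e-1}$ and $R(3,256)<1.997$.

Substitution in (1) shows that $T_2(1),\dots,T_2(4)$ are at least $2$, $3.618$, $5.214$ and $6.803$. Since

$$\frac1{7.15}+\frac1{5.532}+\frac1{3.936}+\frac1{2.347}>1,$$

we have $T_3(4)>9.15$. Thus $R(3,4)>2.28>\frac{e+1}{e-1}$. By Lemma 3, $T_3(128)>9.15+124\cdot1.9913>256$, so $R(3,128)>2$. □

| Random bits | 0 | 1 | 2 | 3 | 7 | 8 | limit |
|---|---|---|---|---|---|---|---|
| Optimal ratio, $K=3$ | 3 | ≈ 2.548 | ≈ 2.288 | < 2.153 | > 2 | < 1.997 | ≈ 1.991 |

**Remark 2.** Theorem 2 of Anonymous (n.d.) bounds the cost by $\min\{\beta\cdot OPT,\ \gamma\cdot c(\Pi)\}$, where $c(\Pi)\ge OPT$ is the cost of the predicted solution. For all trust parameters $\lambda,\mu\in(0,1]$, the constants given there satisfy

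$$\beta\ge\frac{e+1}{e-1}>2,\qquad\gamma\ge\frac\lambda{1-e^{-\lambda}}+\frac\mu{1-e^{-\mu}}>2.$$

Algorithm 1 with eight bits therefore improves on both stated bounds without reading the prediction.

## 6 MANY PERMIT TYPES AND SLIDING PERMITS

The proof of Theorem 1 uses the fact that a long permit never expires inside a shorter block. For the sliding model we use simpler rates, which do not need this fact. For $K\ge3$ put

$$L=\ln K+\ln\ln K+1,\qquad \alpha_0=1+\sqrt{mL/K}+m/K,\qquad \alpha_1=L+\sqrt{KL/m}.$$

**Algorithm 3** The savings algorithm for the sliding model

Keep one account per type, initially empty. Let $n_k$ be the current number of members holding a valid permit of type $k$. On a rainy day $t$, while some member is uncovered, repeat:

1. If some account $k$ contains $C_k$, empty it and buy a type $k$ permit for one uncovered member.
2. Otherwise raise $\xi_t$ at rate 1, and each account $k$ at rate $\alpha_0+\alpha_1n_k$, until some account reaches its price.

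**Theorem 3.** *For $K\ge3$, Algorithm 3 is $\big((\sqrt{K/m}+\sqrt L)^2+1\big)$-competitive in the sliding model.*

*Proof.* No member holds two valid permits, so $\sum_kn_k\le m$. The rates therefore sum to at most

$$K\alpha_0+m\alpha_1=(\sqrt K+\sqrt{mL})^2+m.$$

It remains to verify (2) for a window $v$ of $D_k$ consecutive days. Type $k$ permits bought in $v$ remain valid until its end. While exactly $i$ of them have been bought, account $k$ receives at most $C_k$, at rate at least $\alpha_0+\alpha_1i$. Once $i=m$, all members are covered. Hence

$$\frac1{C_k}\sum_{t\in v}\xi_t\le\sum_{i=0}^{m-1}\frac1{\alpha_0+\alpha_1i}\le\frac1{\alpha_0}+\frac1{\alpha_1}\ln\Big(1+\frac{m\alpha_1}{\alpha_0}\Big).$$

We have $m\alpha_1\le KL\alpha_0$ and $1+KL\le1+2K\ln K\le eK\ln K=e^L$. So the logarithm is at most $L$. With $r=\sqrt{mL/K}$, the right side is then at most $\frac1{1+r}+\frac r{1+r}=1$. □

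**Theorem 4.** *As $K\to\infty$, uniformly in $m\ge1$, both $R(K,m)$ and $R^{\rm sl}(K,m)$ equal*

$$\Big(1+O\Big(\frac{\ln\ln K}{\ln K}\Big)\Big)\Big(\sqrt{K/m}+\sqrt{\ln K}\Big)^2.$$

*Proof.* By Theorems 2 and 3, it suffices to bound $T_K(m)$ from below. Let $K$ be large, and put

$$\ell=\ln K,\quad\Lambda=\ln\frac K{2\ell^4}\in[1,\ell],\quad\kappa=1-\frac1\ell,\quad k_0=\Big\lceil\frac K{\ell^2}\Big\rceil,\quad j_0=\Big\lceil\frac K{\ell^3}\Big\rceil.$$

Let $W(k,j)=(\sqrt k+\sqrt{\Lambda j})^2$ and $\Gamma=3W(K,m)/\ell$. We prove by induction on $k$ that

$$T_k(j)\ge\kappa W(k,j)-\Gamma\qquad(k_0\le k\le K,\ 1\le j\le m). \tag{9}$$

Since $\Lambda=\ln K-O(\ln\ln K)$, the case $(k,j)=(K,m)$ gives the theorem.

**1. Suppose that $k=k_0$.** We have $S_{i+1}\ge S_i+e^{-S_i}$, so $e^{S_{i+1}}\ge e^{S_i}+1$, and thus $S_{k_0}\ge\ln k_0\ge\Lambda$. By Lemma 3, $T_{k_0}(j)\ge\Lambda j$. Since $k_0\le2K/\ell^2$ and $K\le W(K,m)$,

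$$W(k_0,j)-\Lambda j\le2\sqrt{k_0W(K,m)}\le\Gamma.$$

**2. Suppose that $j\le j_0$.** Here $T_k(j)\ge k$. Since $\Lambda j_0\le2K/\ell^2$,

$$W(k,j)-k\le2\sqrt{\Lambda j_0W(K,m)}\le\Gamma.$$

**3. Suppose that $k>k_0$ and $j>j_0$.** The partial derivatives of $W$ at $(k,j)$ are

$$a_0=1+\sqrt{\Lambda j/k},\qquad a_1=\Lambda+\sqrt{\Lambda k/j}.$$

They satisfy $1/a_0+\Lambda/a_1=1$ and $a_0/a_1=\sqrt{j/(\Lambda k)}$.

Let $H=\lfloor j/\ell\rfloor$ and $0\le h\le H$. Then $k-1\ge\kappa k$ and $j-h\ge\kappa j$, so the partial derivatives at $(k-1,j-h)$ are at most $a_0/\kappa$ and $a_1/\kappa$. As $W$ is concave,

$$\kappa\,[W(k,j)-W(k-1,j-h)]\le a_0+a_1h.$$

If (9) failed at $(k,j)$, the induction hypothesis would give $0<T_k(j)-T_{k-1}(j-h)<a_0+a_1h$ for all these $h$. Equation (1) would then imply

$$1>\sum_{h=0}^H\frac1{a_0+a_1h}\ge\frac1{a_0}+\frac1{a_1}\ln\frac{a_0/a_1+H+1}{a_0/a_1+1}.$$

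The argument of the logarithm is at least

$$\frac{j/\ell}{1+\sqrt{j/k}}\ge\frac{\min\{j,\sqrt{jk}\}}{2\ell}\ge\frac{j_0}{2\ell}\ge e^\Lambda.$$

So $1>1/a_0+\Lambda/a_1=1$, a contradiction. □

**Remark 3.** In both models, $b$ bits allow the ratio $(1+o(1))\ln K$ if and only if $b-\log_2(K/\ln K)\to\infty$. With $m\sim cK/\ln K$ seeds, for a constant $c>0$, the optimal ratio is asymptotic to $(1+c^{-1/2})^2\ln K$.

**Remark 4.** For a single bit, put $u_k=T_k(2)-k$. Equation (1) becomes $u_k(u_k-u_{k-1})=1$ with $u_1=1$, so $u_k^2-u_{k-1}^2=2-u_k^{-2}$. This gives first $u_k^2\ge k$, and then $u_K^2=2K-O(\log K)$. In the interval model, one coin flip thus lowers the optimal ratio from $K$ to $K/2+\sqrt{K/2}+o(1)$.

## 7 CONCLUSIONS

One recursion gives the optimal competitive ratio of the interval parking permit problem for every number of permit types and every number of random bits. With three types the ratio falls from 3 towards $1.9913\ldots$, and it first drops below 2 at eight bits.

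For sliding permits we proved the same lower bound and an asymptotically matching upper bound. We do not know whether $R^{\rm sl}(K,m)=R(K,m)$ for all $K$ and $m$.

## REFERENCES

H. Alzer and J. Wells. Inequalities for the polygamma functions. *SIAM Journal on Mathematical Analysis*, 29(6):1459–1466, 1998.

Anonymous. The primal-dual learning augmented algorithm for parking permit problem with three permit types. Manuscript under double-blind review, n.d.

N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 3(2–3):93–263, 2009.

C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. *ESA 2026*, LIPIcs 388, 81:1–81:16, 2026. arXiv:2607.08262.

R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

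A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3:79–119, 1988.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6):542–571, 1994.

Y. Kharchenko and A. Kononov. A learning-augmented algorithm for the parking permit problem with three permit types. *LNCS*, 14766:116–126, 2024.

D. Komm and R. Královič. Advice complexity and barely random algorithms. *RAIRO Theoretical Informatics and Applications*, 45(2):249–267, 2011.

A. Meyerson. The parking permit problem. *FOCS 2005*, pp. 274–282, 2005.

N. Reingold, J. Westbrook, and D. D. Sleator. Randomized competitive algorithms for the list update problem. *Algorithmica*, 11(1):15–32, 1994.

*A time-randomness trade-off for search on a line.* Preprint, arXiv:2612.17040.

*How much initial randomness does paging need?* Preprint, arXiv:2612.40597.
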